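# The Price of Positive Definiteness in Estimating Covariance and Precision Matrices from Data with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When each entry of a data matrix is observed with probability $\gamma$, the pairwise-complete covariance matrix is unbiased but can be indefinite. We ask whether any positive semidefinite estimator can match its accuracy on individual entries, and show that in high dimensions none can. Let $\tau=\gamma^{-1}\sqrt{2\log(p/n)/n}$. Over sparse, weakly dependent Gaussian models, positive semidefiniteness raises the entrywise minimax error from $O(n^{-1/2})$ to $(1-\gamma+o(1))\tau$ for the covariance matrix, and to $(1+o(1))\tau$ for the precision matrix. The same orders hold for sparse models whose precision matrices have bounded row sums and bounded inverses. We also show that $(1-\gamma)\tau$ is the penalty below which the plug-in graphical lasso has no solution. When $p$ is proportional to $n$, we find the exact Cramér–Rao bound under the constraint.

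## 1. Introduction

Covariance and precision matrices are positive semidefinite, and most of their uses require estimates with the same property. For a covariance matrix and complete data, this costs nothing. The sample covariance is positive semidefinite and estimates each entry at the rate $n^{-1/2}$, however large the dimension $p$ is.

With missing values, the usual estimators have only one of these properties. Kolar & Xing (2012) estimate each covariance from the samples in which both variables are present, and plug the resulting indefinite matrix into the graphical lasso. Imputation, the EM algorithm (Städler & Bühlmann, 2012) and projection (Datta & Zou, 2017) return positive semidefinite matrices instead. Existing theory suggests that the choice matters little, since projecting onto the positive semidefinite cone in any norm at most doubles the error in that norm. That argument does not preserve the accuracy of an individual entry, which is what inference about a given pair of variables requires.

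In this work, we ask whether indefiniteness is necessary for that accuracy. We find that it is. When $p\gg n$, every positive semidefinite estimator with entrywise error $O(\tau)$ retains, on average, at most a fraction $\gamma$ of a correlation below $\tau$. Filling the missing values with zeros and rescaling already retains this fraction, so no imputation, likelihood or Bayesian method does better. For the precision matrix the retained fraction is zero, even with complete data. Since $\tau$ is $\sqrt{2\log(p/n)}$ standard errors, this bias dominates the sampling error. We give estimators that attain the resulting lower bounds.

We assume throughout that values are missing completely at random and that the mean is known. The lower bounds on estimation therefore also hold in every larger model.

## 2. Problem setup and the entrywise risk

Let $X\in\mathbb R^{n\times p}$ have i.i.d. $N(0,\Sigma)$ rows, and let $\Omega=\Sigma^{-1}$. Let $R=(r_{ia})$ be independent of $X$, with i.i.d. $\mathrm{Bern}(\gamma)$ entries, where $\gamma\in(0,1]$ is fixed. We observe $Y=(r_{ia}x_{ia})$, which determines $R$ almost surely. Write $y_a$ for its columns. The pairwise-complete covariance matrix is
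$$\hat S_{ab}=\frac{y_a\cdot y_b}{N_{ab}\vee1},\qquad N_{ab}=\sum_i r_{ia}r_{ib}.$$
It is unbiased given $R$ whenever all $N_{ab}>0$.

We write $\|A\|$ for the spectral norm, $\|A\|_{\max}$ and $\|A\|_1$ for the maximum and sum of the absolute entries, and $|||A|||_\infty$ for the largest absolute row sum. Also $A^-=A-\operatorname{diag}(A)$. Set
$$m=n\gamma^2,\qquad L=\log(p/n),\qquad s=\sqrt{2L},\qquad \tau=s/\sqrt m .$$
Except in Theorem 6, we let $n\to\infty$ with $p>n$ and
$$\log\log p=o\big(\min\{\log n,\,L\}\big).\tag{1}$$
This says that both $n$ and $p/n$ exceed every power of $\log p$. It holds, for example, if $p=n^\beta$ with $\beta>1$.

The parameter space is
$$\mathcal P(d,K)=\{\Omega:\ \Omega\succeq K^{-1}I,\ |||\Omega|||_\infty\le K,\ \text{at most } d \text{ nonzero entries per row}\}.$$
Its members satisfy $K^{-1}I\preceq\Sigma\preceq KI$. The entrywise minimax risk is
$$\mathcal R_{\rm cov}=\inf_W\ \sup_{\Omega\in\mathcal P(d,K)}\ \max_{a,b}\ \big(\mathbb E(W_{ab}-\Sigma_{ab})^2\big)^{1/2}.$$
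Note that the maximum is outside the expectation. Define $\mathcal R_{\rm pre}$ in the same way with target $\Omega$. The risks $\mathcal R^+_{\rm cov}$ and $\mathcal R^+_{\rm pre}$ restrict the infimum to estimators $W\succeq0$. Randomized estimators are covered by replacing $W$ with $\mathbb E[W\mid Y]$.

Finally, $\mathbb P_0$ denotes the model $\Sigma=I$, and $\mathbb P^\rho_{ab}$ the single-edge model $\Sigma=I+\rho(e_ae_b'+e_be_a')$.

## 3. Projected estimators and related procedures

For the covariance matrix we use a minimizer $\hat\Sigma$ of
$$\lambda_*=\min\{\|W-\hat S\|_{\max}:\ W\succeq0,\ \operatorname{diag}W=\operatorname{diag}\hat S\}.\tag{2}$$
This is the projection of Datta & Zou (2017) with the diagonal held fixed.

For the precision matrix, let $\Omega_0=\Sigma_0^{-1}$ minimize $\|\Sigma_0-\hat S\|_{\max}$ over the compact set $\mathcal P(d,K)$. Following Janková & van de Geer (2015), form the debiased estimator $\tilde\Omega=2\Omega_0-\Omega_0\hat S\Omega_0$. Let $\hat\Omega$ be a positive semidefinite matrix nearest to $\tilde\Omega$ in $\|\cdot\|_{\max}$. The pilot $\Omega_0$ is chosen for ease of analysis, and we make no claim that it is efficiently computable.

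### 3.1. Admissible tuning parameters

The plug-in estimator mGLasso of Kolar & Xing (2012) solves
$$\max_{\Omega\succ0}\ \log|\Omega|-\operatorname{tr}\Omega\hat S-\lambda\|\Omega^-\|_1 .\tag{3}$$
By standard duality, $\lambda_*$ is the threshold for this program to have a solution. We recall the argument, assuming that $\hat S$ has positive diagonal.

If $\lambda>\lambda_*$, then for small $\epsilon>0$ the matrix $W=(1-\epsilon)\hat\Sigma+\epsilon\operatorname{diag}\hat S\succ0$ satisfies $\|W-\hat S\|_{\max}\le\lambda$. The objective is then at most $\log|\Omega|-\operatorname{tr}\Omega W$, which has compact superlevel sets. By strict concavity, (3) has a unique solution.

If $\lambda<\lambda_*$, the box $\{W:\|W-\hat S\|_{\max}\le\lambda,\ \operatorname{diag}W=\operatorname{diag}\hat S\}$ misses the positive semidefinite cone. Separation gives $A\succeq0$ with $\operatorname{tr}A\hat S+\lambda\|A^-\|_1<0$. The objective tends to $+\infty$ along $I+uA$ as $u\to\infty$.

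### 3.2. Related procedures

Rates in matrix norms under missingness are given by Lounici (2014), Cai & Zhang (2016) and Park et al. (2021). Fan et al. (2019) discuss the possible unboundedness of (3). They also suggest, from simulations, that projection loses information by shrinking off-diagonal entries. We locate the boundary of unboundedness and show that shrinkage is unavoidable for all positive semidefinite estimators.

Jurczak & Rohde (2017) determine when $\hat S$ itself is positive definite for $\Sigma=I$ and $p\asymp n$. Their threshold appears in Theorem 6 as the boundary of efficiency, while the boundary of unbiasedness lies elsewhere. For complete data, Ren et al. (2015) and Janková & van de Geer (2015) estimate entries of a sparse $\Omega$ at rate $n^{-1/2}$, without requiring the assembled matrix to be positive semidefinite. Theorem 4 shows that this requirement cannot be added.

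Conflicts between positivity and exact unbiasedness are known for variance components (LaMotte, 1973) and quantum states (Schwemmer et al., 2015). Those arguments use the boundary of the parameter space, whereas ours applies near the identity. A logarithmic penalty on pointwise risk is also familiar from adaptive estimation (Brown & Low, 1996).

Our proofs use inner-product kernel matrices. Separating off the linear part of a kernel goes back to Cheng & Singer (2013) and Fan & Montanari (2019). Spectral norms of soft-thresholded noise were studied by Deshpande & Montanari (2016). Lemma 7 is a version of the decoupling bounds of Kaushik et al. (2025).

## 4. Theoretical results

Suppose that $K^{-1}I\preceq\Sigma\preceq KI$ with $K=O(1)$. All bounds below are uniform over such $\Sigma$. Call an event *likely* if its complement has probability $O((\log p)^{-3})$.

Let $\eta=\|\hat S-\Sigma\|_{\max}$. Bernstein's inequality, applied to the counts and then to the data given $R$, gives for every fixed $q$
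$$\max_{a,b}\|\hat S_{ab}-\Sigma_{ab}\|_{L^2}=O(n^{-1/2}),\qquad \|\eta\|_{L^q}=O\big(\sqrt{\log p/n}\big).\tag{4}$$
It also shows that, on a likely event, both $\eta$ and $\max_{a,b}|N_{ab}/\mathbb EN_{ab}-1|$ are $O(\sqrt{\log p/n})$. By Hölder's inequality,
$$\|\eta\,\mathbb 1_{\mathcal A^c}\|_{L^2}=o(\tau)\quad\text{for every likely event }\mathcal A.\tag{5}$$

We start with two lemmas, which are proved in Section 5. The first constructs a test matrix for the lower bounds.

**Lemma 1.** *Fix $\theta\in(0,1)$ and let $\rho=\theta\tau$. There is a symmetric matrix $H=H(Y)$ with zero diagonal that has the following properties when $Y\sim\mathbb P_0$.*

*(i) Every random $W\succeq0$ on the same probability space with $\mathbb E(\operatorname{tr}W)^2\le(1+o(1))p^2$ satisfies*
$$-o(\rho p^2)\le\mathbb E\operatorname{tr}WH\le(\gamma+o(1))\rho p^2 .$$

*(ii) Uniformly over $a\ne b$ and statistics $U=U(Y)$,*
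$$\Big|\mathbb E_0UH_{ab}-\tfrac12\big(\mathbb E^\rho_{ab}U-\mathbb E^{-\rho}_{ab}U\big)\Big|\le o(1)\max_\pm\big(\mathbb E^{\pm\rho}_{ab}U^2\big)^{1/2}.$$

*(iii) $\mathbb E_0[H\mid R]=0$ and $\mathbb E_0\|H\|_1^2\le(1+o(1))p^4$.*

The second splits the noise into a part with small spectral norm and a part with small entries.

**Lemma 2.** *Fix $\epsilon\in(0,1)$ and let $\delta=(1-\gamma)/\gamma$. On a likely event there are symmetric matrices $F,G,\tilde F,\tilde G$ such that*
$$\hat S=\Sigma+F+G=Y'Y/m-\delta\operatorname{diag}\Sigma+\tilde F+\tilde G .$$
*Here $G$ and $\tilde G$ have zero diagonal, and*
$$\|F\|+\|\tilde F\|=o(1),\qquad \|G\|_{\max}\le(1+2\epsilon)K\tau,\qquad\|\tilde G\|_{\max}=o(\tau).$$

Our first theorem limits how strongly a positive semidefinite estimator can respond to an edge.

**Theorem 3.** *Fix $\theta\in(0,1)$ and let $\rho=\theta\tau$. Let $W\succeq0$ be any estimator with $\mathbb E_0(\operatorname{tr}W)^2\le(1+o(1))p^2$ and $\max_{a\ne b}\mathbb E^{\pm\rho}_{ab}W_{ab}^2=O(\tau^2)$. Then*
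$$-o(1)\ \le\ \frac1{p(p-1)}\sum_{a\ne b}\frac{\mathbb E^\rho_{ab}W_{ab}-\mathbb E^{-\rho}_{ab}W_{ab}}{2\rho}\ \le\ \gamma+o(1).\tag{6}$$

*Proof.* Apply Lemma 1(ii) with $U=W_{ab}$, sum over $a\neq b$, and use Lemma 1(i). ∎

The average in (6) would be $1$ for an unbiased estimator of $\Sigma$, and $-1+o(1)$ for an unbiased estimator of $\Omega$. The right end of (6) is attained by $Y'Y/(n\gamma)$, and the left end by $I$. The hypotheses hold for any positive semidefinite estimator of $\Sigma$ or $\Omega$ with entrywise risk $O(\tau)$, whether it comes from single or multiple imputation, EM, or a posterior mean.

**Theorem 4.** *Let $2\le d=O(\sqrt n/\log p)$ and $1+2\tau\le K=O(1)$. Then $\mathcal R_{\rm cov}$ and $\mathcal R_{\rm pre}$ are $O(n^{-1/2})$, whereas*
$$1-\gamma-o(1)\le\frac{\mathcal R^+_{\rm cov}}{\tau}\le(1-\gamma)K^3+o(1),\qquad 1-o(1)\le\frac{\mathcal R^+_{\rm pre}}{\tau}\le K^3+o(1).$$
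*The upper bounds are achieved by $\hat\Sigma$ and $\hat\Omega$. In particular, if $K\to1$, then*
$$\mathcal R^+_{\rm cov}=\Big(\frac{1-\gamma}{\gamma}+o(1)\Big)\sqrt{\frac{2\log(p/n)}n},\qquad \mathcal R^+_{\rm pre}=\Big(\frac1\gamma+o(1)\Big)\sqrt{\frac{2\log(p/n)}n}.$$

*Proof. Lower bounds.* The class contains $I$ and the single-edge models with correlation $\pm\rho=\pm\theta\tau$. Indeed, the latter have $|||\Omega|||_\infty=(1-\rho)^{-1}$ and $\lambda_{\min}(\Omega)=(1+\rho)^{-1}$. It suffices to consider $W\succeq0$ with risk $r\le\tau$, and such a $W$ satisfies the hypotheses of Theorem 3.

If the target is $\Sigma$, the average in (6) is at least $1-r/\rho$, so $r\ge(1-\gamma-o(1))\rho$. If the target is $\Omega$, then $\Omega_{ab}=\mp\rho/(1-\rho^2)$. The average is then at most $-1+r/\rho$, so $r\ge(1-o(1))\rho$. Now let $\theta\uparrow1$.

*Upper bounds for $\Sigma$.* The unconstrained bound is (4). Let
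$$\beta_0=\frac{\delta K^2}{1+\delta K^2}\le(1-\gamma)K^2,\qquad\beta=\beta_0+\epsilon(1-\beta_0).$$
On the event of Lemma 2, the matrix $W=\hat S-\beta G-(1-\beta)\tilde G$ has the same diagonal as $\hat S$, and
$$\begin{aligned}W&=\beta(\Sigma+F)+(1-\beta)\big(Y'Y/m-\delta\operatorname{diag}\Sigma+\tilde F\big)\\&\succeq\big(\beta/K-(1-\beta)\delta K-o(1)\big)I=(\epsilon/K-o(1))I.\end{aligned}$$
Hence $\lambda_*\le((1-\gamma)K^2+\epsilon)(1+2\epsilon)K\tau+o(\tau)$ on this event.

The matrix $D\Sigma D$, with $D=\operatorname{diag}\big((\hat S_{aa}/\Sigma_{aa})^{1/2}\big)$, is always feasible in (2) and gives $\lambda_*\le(1+K^2)\eta$. Using (5) and letting $\epsilon\downarrow0$, we obtain
$$\big\|\big(\lambda_*-(1-\gamma)K^3\tau\big)_+\big\|_{L^2}=o(\tau).\tag{7}$$
The bound for $\hat\Sigma$ follows from $|\hat\Sigma_{ab}-\Sigma_{ab}|\le\lambda_*+|\hat S_{ab}-\Sigma_{ab}|$, (4) and $n^{-1/2}=o(\tau)$.

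*Upper bounds for $\Omega$.* We have $\|\Sigma_0-\Sigma\|_{\max}\le2\eta$. The matrix $\Delta=\Omega_0-\Omega=\Omega_0(\Sigma-\Sigma_0)\Omega$ has at most $2d$ nonzero entries per row, so $|||\Delta|||_\infty\le4dK^2\eta$. With $\Xi=\hat S-\Sigma$, expansion gives
$$\tilde\Omega=\Omega-\Omega\Xi\Omega+Q,\qquad Q=\Omega_0(\Sigma_0-\Sigma)\Delta-\Delta\Xi\Omega_0-\Omega\Xi\Delta .$$
Thus $\|Q\|_{\max}=O(d\eta^2)$, which is $O(n^{-1/2})$ in $L^2$. By (4) and $|||\Omega|||_\infty\le K$, the estimator $\tilde\Omega$ has entrywise risk $O(n^{-1/2})$.

On the event of Lemma 2 we have $\Omega-\Omega F\Omega\succeq0$, so
$$\|\hat\Omega-\tilde\Omega\|_{\max}\le\|\Omega G\Omega\|_{\max}+\|Q\|_{\max}\le(1+2\epsilon)K^3\tau+\|Q\|_{\max}.$$
Off that event, comparison with $\Omega$ gives the bound $K^2\eta+\|Q\|_{\max}$. Apply (5) and let $\epsilon\downarrow0$. ∎

The same lemmas locate the end of the regularization path of mGLasso. No sparsity is needed.

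**Corollary 5.** *If $\|\Sigma-I\|\to0$, then $\lambda_*/\tau\to1-\gamma$ in $L^2$. Consequently, for fixed $\epsilon>0$ and with probability tending to one, (3) has a unique solution for all $\lambda\ge(1-\gamma+\epsilon)\tau$ and is unbounded for all $0\le\lambda\le(1-\gamma-\epsilon)\tau$.*

*Proof.* Choose $K\to1$ with $K^{-1}I\preceq\Sigma\preceq KI$. The proof of (7) did not use sparsity. It therefore suffices to show that $\|\lambda_*\|_{L^2}\ge(1-\gamma-o(1))\tau$.

Write $X=K^{-1/2}Z+\tilde X$, where $Z$ has i.i.d. standard normal entries and $\tilde X$ is independent with rows $N(0,\Sigma-K^{-1}I)$. Compute $H$ and a pairwise-complete matrix $\hat S^Z$ from $(r_{ia}z_{ia})$. For $a\ne b$,
$$\mathbb E[\hat S_{ab}\mid Z,R]=K^{-1}\hat S^Z_{ab}+\Sigma_{ab}\mathbb 1\{N_{ab}>0\}.$$
The second term is orthogonal to $H_{ab}$ by Lemma 1(iii). Lemma 1(ii) with $U=\hat S^Z_{ab}$ then gives $\mathbb E\operatorname{tr}\hat SH=(1+o(1))\rho p^2$.

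Since $\operatorname{tr}\hat\Sigma=\operatorname{tr}\hat S$, Lemma 1(i) applies to $\hat\Sigma$. Hence
$$(1-\gamma-o(1))\rho p^2\le\mathbb E\operatorname{tr}(\hat S-\hat\Sigma)H\le\mathbb E\,\lambda_*\|H\|_1\le(1+o(1))p^2\|\lambda_*\|_{L^2}.$$
Let $\theta\uparrow1$. The statement about (3) follows from Section 3.1. ∎

The penalty used in the consistency theorem of Kolar & Xing (2012) lies above this threshold.

We next determine how large $n$ must be before the bias can be removed. Let $p/n\to c\in(0,\infty)$. Put $\sigma=1$ when the target is $\Sigma$, and $\sigma=-1$ when it is $\Omega$. Call a sequence of estimators in $L^2(\mathbb P_0)$ *locally unbiased* if
$$\frac{\mathbb E_0\operatorname{tr}W}p\to1,\qquad \frac1{p(p-1)}\sum_{a\ne b}\frac{\partial}{\partial\rho}\mathbb E^\rho_{ab}W_{ab}\Big|_{\rho=0}\to\sigma .$$
Define its cost by $v(W)=\limsup\, mp^{-2}\,\mathbb E_0\|W-I\|_F^2$. The ordinary Cramér–Rao bound is $v\ge1$, and it is attained by $I+\sigma(\hat S-I)$.

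Let $\pi_c$ be the Marchenko–Pastur law with mean $1$ and variance $c$. It has a density on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, together with an atom at zero if $c>1$.

**Theorem 6.** *The infimum of $v(W)$ over locally unbiased $W\succeq0$ equals*
$$v_\sigma=\frac{\gamma^2}c\inf\Big\{\int(f-1)^2d\pi_c:\ f\ge0,\ \int f\,d\pi_c=1,\ \int(x-1)f\,d\pi_c=\frac{\sigma c}\gamma\Big\},$$
*where $\inf\emptyset=\infty$. Moreover,*
$$v_\sigma<\infty\quad\Longleftrightarrow\quad\lim\frac np>\Big(\frac{1-\sigma\gamma}{2\gamma}\Big)^2 .$$
*For $\gamma<1$, we have $v_\sigma=1$ if and only if $c\le(1-\sqrt{1-\sigma\gamma})^2$.*

*Proof.* Let $M=Y'Y/(n\gamma)$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$. The Marchenko–Pastur theorem, with convergence of moments, gives $\mathbb E_0p^{-1}\sum_j\varphi(\lambda_j)\to\int\varphi\,d\pi_c$ for continuous $\varphi$ of at most quadratic growth.

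The likelihood ratio of $\mathbb P^\rho_{ab}$ has $L^2(\mathbb P_0)$ derivative $y_a\cdot y_b$ at $\rho=0$. The sum of derivatives in the definition therefore equals
$$n\gamma\,\mathbb E_0\operatorname{tr}W(M-I)-\sum_a\mathbb E_0W_{aa}(|y_a|^2-n\gamma).$$
If $v(W)<\infty$, the last sum is $O(p\sqrt n)=o(p^2)$ by Cauchy–Schwarz. The derivative condition then says that $\mathbb E_0p^{-1}\operatorname{tr}W(M-I)\to\sigma c/\gamma$.

Let $W\succeq0$ be locally unbiased with finite cost $v$. The measures $Q_n=\mathbb E_0\,p^{-1}\sum_j(u_j'Wu_j)\delta_{\lambda_j}$ are positive, with masses tending to $1$ and first moments tending to $1+\sigma c/\gamma$. For continuous $\varphi$ of at most linear growth, Cauchy–Schwarz gives
$$\limsup\Big|\int\varphi\,dQ_n\Big|\le(1+cv/\gamma^2)^{1/2}\|\varphi\|_{L^2(\pi_c)} .$$
Taking $\varphi=(x-A)_+$ with $A$ beyond the support of $\pi_c$ gives tightness and uniform integrability of $x$. Any subsequential limit thus has the form $f\,d\pi_c$, where $f$ is feasible and $\int f^2d\pi_c\le1+cv/\gamma^2$. Hence $v\ge v_\sigma$.

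Conversely, approximate a feasible $f$ in $L^2(\pi_c)$ by bounded continuous functions $f_k\ge0$. If $k\to\infty$ slowly enough, $W=f_k(M)$ is locally unbiased with cost $(\gamma^2/c)\int(f-1)^2d\pi_c$.

The means of square-integrable probability densities with respect to $\pi_c$ fill the open interval between the extremes of its support. An extreme is attained only if it is an atom. For $\sigma=1$, feasibility therefore means $1+c/\gamma<(1+\sqrt c)^2$. For $\sigma=-1$, it forces $c\le\gamma$ and means $1-c/\gamma>(1-\sqrt c)^2$. Both conditions rearrange to the stated threshold.

Finally, a finite infimum is attained, because the feasible set is closed and convex in $L^2(\pi_c)$. By the equality case of Cauchy–Schwarz, $v_\sigma=1$ exactly when $1+\sigma(x-1)/\gamma\ge0$ on the support of $\pi_c$. This is the last condition. ∎

For example, let $\gamma=0.8$. Locally unbiased positive semidefinite estimation of $\Sigma$ at finite cost becomes possible above $n/p=1/64$, and becomes efficient at $n/p\approx3.27$. For $\Omega$, the two thresholds are approximately $1.27$ and $8.57$.

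## 5. Analysis of the kernel matrices

In this section, we prove Lemmas 1 and 2. Let $\mu$ be the law of a column of $Y$ under $\mathbb P_0$. Below, $y$ and $z$ are independent with law $\mu$, and $g=g(y,z)=y\cdot z/\sqrt m$. By (1), powers of $\log p$ are $e^{o(L)}$.

### 5.1. Spectral norm bounds

**Lemma 7.** *Let $h$ be a symmetric kernel with $|h|\le B$ and $\sup_y\mathbb E_zh(y,z)^2\le\nu^2$. Let $T$ be its integral operator on $L^2(\mu)$. For i.i.d. $y_a\sim\mu$, the matrix $A=(h(y_a,y_b)\mathbb 1\{a\neq b\})_{a,b\le p}$ satisfies*
$$(\mathbb E\|A\|^2)^{1/2}\le C\big(p\|T\|+\nu\sqrt{p\log p}+B\log p\big).$$

*Proof.* We use the following form of the inequality of Rudelson (1999). For at most $p$ independent bounded random vectors in a Hilbert space,
$$\mathbb E\Big\|\sum v_a\otimes v_a\Big\|\le2\Big\|\sum\mathbb E\,v_a\otimes v_a\Big\|+C\log p\ \mathbb E\max_a|v_a|^2 .\tag{8}$$
It follows from symmetrization and the matrix Khintchine inequality on the span of the $v_a$, which has dimension at most $p$.

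For a uniformly random subset $J$, let $\Pi_J$ be the coordinate projection. Then $A=4\mathbb E_J\Pi_JA\Pi_{J^c}$, so it suffices to bound a fixed block $A_{J,J^c}$. Given $(y_a)_{a\in J}$, its columns $v_b$ are i.i.d. Their second-moment matrix $\Gamma$ is the Gram matrix of the functions $h_a=h(y_a,\cdot)$.

Since $\|\Gamma\|=\|\sum_{a\in J}h_a\otimes h_a\|$ and $\mathbb E\,h_a\otimes h_a=T^2$, inequality (8) gives $\mathbb E\|\Gamma\|\le2p\|T\|^2+C\nu^2\log p$. Conditioning on $y_b$ gives $\mathbb E\exp(|v_b|^2/B^2)\le\exp(2p\nu^2/B^2)$, so $\mathbb E\max_b|v_b|^2\le2p\nu^2+B^2\log p$. Applying (8) conditionally to the columns $v_b$ completes the proof. ∎

By Gaussian and Bernstein tail bounds, there is a constant $C_0$ such that
$$\mathcal T=\Big\{y:\ \max_iy_i^2\le C_0\log p,\ \ |y|^2\le\gamma n+C_0\sqrt{n\log p}\Big\}$$
satisfies $\mu(\mathcal T^c)\le p^{-200}$. Let $w=\mathbb 1_{\mathcal T}$. For an odd function $\psi$, let $T_\psi$ be the operator with kernel $w(y)w(z)\psi(g)$.

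We need two exponential moment bounds. First,
$$\mathbb Ee^{ug}=\big(1-\gamma^2+\gamma^2(1-u^2/m)^{-1/2}\big)^n\le e^{u^2}\qquad\text{for }u^2\le m/2.\tag{9}$$
Second, uniformly over $y\in\mathcal T$, $0\le u\le2s$ and unit vectors $v$,
$$\mathbb E_z\big[(1+(v\cdot z)^2)\cosh(ug)\big]\le e^{u^2/2+o(L)} .\tag{10}$$
To prove (10), put $\alpha=uy/\sqrt m$. Then $\max_i|\alpha_i|=o(1)$ and $\gamma|\alpha|^2\le(1+o(1))u^2$, so
$$\mathbb E_ze^{\alpha\cdot z}=\prod_i\big(1-\gamma+\gamma e^{\alpha_i^2/2}\big)\le e^{(1+o(1))u^2/2}.$$
Under the law tilted by $e^{\alpha\cdot z}$, the $z_i$ are independent mixtures of $0$ and $N(\alpha_i,1)$. The tilted mean of $(v\cdot z)^2$ is therefore at most $2+|\alpha|^2=O(L)$, and (10) follows.

**Lemma 8.** *Let $\psi$ be odd and locally Lipschitz, with $|\psi'(x)|\le D\cosh(ux)$ almost everywhere for some $0\le u\le2s$. Then $\|T_\psi\|\le D\,e^{u^2/2+o(L)}/\sqrt n$.*

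*Proof.* Let $f$ have unit norm in $L^2(\mu)$ and vanish off $\mathcal T$. Put $q(y)=\mathbb E_z\psi(g)f(z)$, so that $T_\psi f=wq$. The function $q$ is odd, so it has mean zero given the missingness pattern of $y$. The Gaussian Poincaré inequality in the observed coordinates gives $\mathbb Eq^2\le\mathbb E|\nabla q|^2$.

For $y\in\mathcal T$, Cauchy–Schwarz and (10) give
$$m|\nabla q(y)|^2\le D^2\sup_{|v|=1}\mathbb E_z[(v\cdot z)^2\cosh(ug)]\ \mathbb E_z[f^2\cosh(ug)]\le D^2e^{u^2/2+o(L)}\,\mathbb E_z[f^2\cosh(ug)].$$
Integrate over $y$ and apply (10) with $y$ and $z$ exchanged. This is allowed because $f$ vanishes off $\mathcal T$. The result is at most $D^2e^{u^2+o(L)}$.

For $y\notin\mathcal T$, use $m|\nabla q(y)|^2\le D^2\mathbb E_z|z|^2\cosh^2(ug)$. By (9), the integral of this over $\mathcal T^c$ is at most
$$D^2\big(p^{-200}\cdot3n^2\cdot e^{16u^2}\big)^{1/2}\le D^2 .$$
Adding the two parts proves the lemma. ∎

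### 5.2. Proof of Lemma 1

Put $t=\theta s=\rho\sqrt m$, and note that $n\rho^4\to0$. Let $\chi$ equal $1$ on $[-s,s]$, vanish outside $[-s-1,s+1]$, and be linear on the two remaining intervals. Define
$$\psi(x)=\chi(x)e^{-t^2/2}\sinh(tx),\qquad H_{ab}=w(y_a)w(y_b)\,\psi\big(g(y_a,y_b)\big)\quad(a\ne b).$$
Each entry of $H$ is close to a difference of likelihood ratios. We will see that, as a matrix, $H$ is nevertheless close to $\rho Y'Y$.

*Part (ii).* Let $\ell^\pm=d\mathbb P^{\pm\rho}_{ab}/d\mathbb P_0$, $g=g(y_a,y_b)$ and $V^\pm=e^{\pm tg-t^2/2}/\ell^\pm$. Only rows in which both variables are observed contribute to $g$ and $\ell^\pm$. Two-dimensional Gaussian integrals give
$$\mathbb E^{\pm\rho}_{ab}V^\pm=e^{-t^2/2}\Big(1-\gamma^2+\frac{\gamma^2}{\sqrt{1-\rho^2}}\Big)^n,\qquad \mathbb E^{\pm\rho}_{ab}(V^\pm)^2=e^{-t^2}\Big(1-\gamma^2+\gamma^2\frac{1-\rho^2}{1-2\rho^2}\Big)^n .$$
Both equal $\exp(O(n\rho^4))$, so $V^\pm\to1$ in $L^2(\mathbb P^{\pm\rho}_{ab})$.

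Under $\mathbb P^{\pm\rho}_{ab}$, each column has law $\mu$, and $g$ has mean $\pm t$ and variance at most $3$. Since $s-t\to\infty$, the factor $w(y_a)w(y_b)\chi(g)\in[0,1]$ tends to $1$ in probability. Hence $Z^\pm=w(y_a)w(y_b)\chi(g)V^\pm$ also tends to $1$ in $L^2(\mathbb P^{\pm\rho}_{ab})$. Now
$$H_{ab}=\tfrac12\big(Z^+\ell^+-Z^-\ell^-\big),$$
and (ii) follows by Cauchy–Schwarz.

*Part (iii).* The entry $H_{ab}$ is odd in $y_a$, so $\mathbb E_0[H\mid R]=0$. The last display gives $\mathbb E_0|H_{ab}|\le1+o(1)$. Also
$$|\psi|\le B_0:=e^{t(s+1)-t^2/2}=\frac pn\,e^{-(1-\theta)^2L+o(L)}.\tag{11}$$
Entries with disjoint indices are independent. Therefore $\operatorname{Var}_0\|H\|_1\le4p^3B_0\,\mathbb E_0|H_{12}|=o(p^4)$, which proves (iii).

*Part (i).* Write $\psi(x)-tx=\psi_1(x)-\psi_2(x)$, where
$$\psi_1(x)=e^{-t^2/2}\sinh(tx)-tx,\qquad\psi_2(x)=(1-\chi(x))e^{-t^2/2}\sinh(tx).$$
We first show that $T_{\psi_1}$ and $T_{\psi_2}$ have norm $o(\rho)$. We have
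$$|\psi_2'(x)|\le(1+t)e^{t|x|-t^2/2}\mathbb 1\{|x|\ge s\}\le2(1+t)e^{-t^2/2-s(s-t)}\cosh(sx).$$
Lemma 8 gives $\|T_{\psi_2}\|\le e^{-(1-\theta)^2L+o(L)}/\sqrt n=o(\rho)$.

For $\psi_1$ we may drop the factors $w$, since multiplication by $w$ is a projection. With $\xi_i=\rho y_iz_i$ we have $tg=\sum_i\xi_i$, and
$$\sinh(tg)=\sum_{|J|\text{ odd}}\ \prod_{i\in J}\sinh\xi_i\prod_{i\notin J}\cosh\xi_i .$$
The space $L^2(\mu)$ is the orthogonal sum of the subspaces $\mathcal H_J$ of functions that are odd in each coordinate in $J$ and even in each other coordinate. The term indexed by $J$ maps $\mathcal H_J$ to itself and annihilates the other subspaces. The kernel $\xi_i$ does the same for $J=\{i\}$. The operator is thus block diagonal, and each block has norm at most the $L^2(\mu\otimes\mu)$ norm of its kernel.

The $\xi_i$ are independent, and
$$\mathbb E\cosh^k\xi_i=1+\tfrac k2\gamma^2\rho^2+O(\rho^4)\ \ (k=1,2),\qquad\|\sinh\xi_i\|_{L^2}\le2\rho,\qquad\|\sinh\xi_i-\xi_i\|_{L^2}=O(\rho^3).$$
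The first two moments of $e^{-t^2/2}\prod_{j\ne i}\cosh\xi_j$ therefore tend to $1$, so this variable tends to $1$ in $L^2$. Hence the blocks with $|J|=1$ have norm $o(\rho)$. The blocks with $|J|\ge3$ have norm at most $(1+o(1))(2\rho)^3$. This proves $\|T_{\psi_1}\|=o(\rho)$.

Now apply Lemma 7 to the kernel $w(y)w(z)(\psi(g)-tg)$. By (10) and (11), we may take
$$B=B_0+2\rho n,\qquad \nu^2=B_0e^{o(L)}+O(t^2).$$
By (11) and (1), both $B\log p$ and $\nu\sqrt{p\log p}$ are $o(\rho p)$.

Let $Y_w$ have columns $w(y_a)y_a$. The diagonal entries of $\rho Y_w'Y_w$ are at most $2\rho n=o(\rho p)$. We conclude that
$$H=\rho\,Y_w'Y_w+\Delta_H,\qquad(\mathbb E\|\Delta_H\|^2)^{1/2}=o(\rho p).$$
For $W\succeq0$, this gives
$$-\|\Delta_H\|\operatorname{tr}W\le\operatorname{tr}WH\le\big(\rho\|Y\|^2+\|\Delta_H\|\big)\operatorname{tr}W .$$
The columns of $Y/\sqrt\gamma$ are independent, isotropic and sub-Gaussian. Hence $\|Y\|\le\sqrt{\gamma p}+C(\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ for every $x\ge0$ (Vershynin, 2018, Theorem 4.6.1). It follows that $(\mathbb E\|Y\|^4)^{1/2}\le(\gamma+o(1))p$, and Cauchy–Schwarz proves (i). ∎

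### 5.3. Proof of Lemma 2

*First decomposition.* We add noise to make the columns independent. Let $\tilde X$ be independent of $(X,R)$, with i.i.d. $N(0,KI-\Sigma)$ rows. Let $z_a$ be the columns of $(X+\tilde X)/\sqrt K$ after masking by $R$. They are i.i.d. with law $\mu$. For $a\ne b$ and $g_{ab}=g(z_a,z_b)$,
$$\frac K{\sqrt m}\,\mathbb E[g_{ab}\mid X,R]=\frac{N_{ab}}m\big(\hat S_{ab}-\Sigma_{ab}\big).\tag{12}$$

Put $u=(1+\epsilon)s$ and $\phi(x)=\operatorname{sign}(x)\min\{(|x|-u)_+,\log p\}$. Let $\Phi$ have zero diagonal and entries $\Phi_{ab}=w(z_a)w(z_b)\phi(g_{ab})$. Both $|\phi'(x)|$ and $\phi(x)^2$ are at most $2e^{-u^2}\cosh(ux)$. By Lemma 8 and (10), we can apply Lemma 7 with
$$\|T\|\le e^{-u^2/2+o(L)}/\sqrt n,\qquad\nu^2\le e^{-u^2/2+o(L)},\qquad B=\log p .$$

Set $F_0=Km^{-1/2}\mathbb E[\Phi\mid X,R]$. Since $u^2/2\ge(1+2\epsilon)L$, Jensen's inequality gives
$$(\mathbb E\|F_0\|^2)^{1/2}\le e^{-\epsilon L+o(L)}+O\big((\log p)^2/\sqrt n\big).$$
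By (1) and Markov's inequality, it is likely that $\|F_0\|\le1/\log p$.

Next, $|g_{ab}-\Phi_{ab}|\le u+\zeta$ for all $a\ne b$, where
$$\zeta=\sum_{a\ne b}|g_{ab}|\,\mathbb 1\{|g_{ab}|>\log p\ \text{ or }\ w(z_a)w(z_b)=0\}.$$
By (9), $\mathbb P(|g_{ab}|>\log p)\le2e^{-(\log p)^2/4}$. Cauchy–Schwarz then gives $\mathbb E\zeta\le1/p$, so it is likely that $\mathbb E[\zeta\mid X,R]\le1$. On this event, the right side of (12) differs from $(F_0)_{ab}$ by at most $K(u+1)/\sqrt m$.

Let $\tilde G$ have zero diagonal and entries $\tilde G_{ab}=(1-N_{ab}/m)(\hat S_{ab}-\Sigma_{ab})$. It is likely that $\|\tilde G\|_{\max}=O(\log p/n)=o(\tau)$. Take $F=F_0+\operatorname{diag}(\hat S-\Sigma)$ and $G=\hat S-\Sigma-F$. On a likely event, $\|F\|=o(1)$ and
$$\|G\|_{\max}\le K(u+1)/\sqrt m+o(\tau)\le(1+2\epsilon)K\tau.$$

*Second decomposition.* Keep $\tilde G$ as above, and define $\tilde F$ by the identity in the lemma. Its diagonal entries are $(1-N_{aa}/m)\hat S_{aa}+\delta\Sigma_{aa}$. Since $\mathbb EN_{aa}/m=1+\delta$, they are uniformly $o(1)$ on a likely event.

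With $D_i=\operatorname{diag}(r_{i1},\dots,r_{ip})$, the off-diagonal part is
$$\tilde F^-=-\frac1m\sum_{i=1}^n\big(D_i\Sigma^-D_i-\gamma^2\Sigma^-\big).$$
The summands are independent and centered, with norm at most $2K$. The matrix Hoeffding inequality (Tropp, 2012) gives $\mathbb P(\|\tilde F^-\|>x)\le2p\exp(-m^2x^2/(32nK^2))$. So it is likely that $\|\tilde F^-\|=O(\sqrt{\log p/n})$. ∎

## 6. Discussion and extensions

In high dimensions, entrywise accuracy at the parametric rate is incompatible with positive semidefiniteness. For a covariance matrix, the conflict arises as soon as a fixed fraction of values is missing. For a precision matrix, it is present already with complete data. An analyst who needs both a valid Gaussian model and accurate individual entries must therefore keep two estimates.

Two questions remain open. First, our constants are exact only when $K\to1$. For fixed $K>1$, Theorem 4 determines the risk within a factor $K^3$, and we do not know the exact dependence on the model. Second, we have treated fixed $\gamma$, with $p/n$ either convergent or larger than every power of $\log p$. Theorem 6 suggests that $(1-\gamma)^2p/(\gamma^2n)$ should replace $p/n$ in the covariance problem when $\gamma$ varies, but we have not proved this.
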